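# The price of sound search: Depth-limited solving needs quadratically many network calls in the worst case

Claude

*Autonomous unpublished manuscript*

> **Teaser:** In the worst case, a search with hidden information gains at most a constant factor by choosing which leaves to re-evaluate, once action sets are large enough.

**Search in a perfect information game evaluates each leaf once. Student of Games re-evaluates every leaf in every iteration when information is imperfect, so it makes quadratically many network calls. We show that a quadratic cost is unavoidable in the worst case. We study two-player zero-sum games with bounded utilities in which, after one private deal, players observe only public events and their own actions. The solver has a tree of $N$ public states, at most $A$ actions per decision, and an exact black-box value network at the leaves. Reaching exploitability $\varepsilon$ takes $\Theta(N^2\log A/\varepsilon^2)$ calls, for large $N$, small $\varepsilon$, and $\log A\ge C\log^2N\log(N/\varepsilon)$. For binary actions and $\varepsilon\ge1/N$, the bounds match within a factor of $O(\log^3N)$. The lower bound covers all randomized adaptive solvers, even those asked for a single bit of the first move. The hard games have correlated cards, hidden actions, and public states that are quasi-polynomially wide at the smallest permitted $A$.**

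## Introduction

Game-playing programs spend much of their time evaluating positions. In AlphaZero [2], a position is sent to the network when it enters the search tree, and the answer remains useful for the rest of the search. Hidden information changes this. The value of a leaf depends on the players' beliefs, which move whenever the policy above the leaf moves. Sound methods such as CFR-D, DeepStack, and ReBeL therefore evaluate the same leaves repeatedly [3–5].

Student of Games (SoG) [1] handles both kinds of game with one algorithm, which makes the difference explicit. Its search, growing-tree counterfactual regret minimization (GT-CFR), alternates between enlarging a tree and sweeping over it. With bounded branching, $T$ iterations cost $O(T)$ network calls under perfect information and $O(T^2)$ otherwise. Schmid et al. report that network evaluations dominate the running time. Their convergence bound also carries a factor proportional to the size of the tree.

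Both costs look like candidates for improvement. A solver could sample leaves, cache answers, or return only to leaves whose beliefs have changed.

In this paper, we determine how much such ideas can save in the worst case. For a class of games containing all four SoG challenge domains, and for large enough action sets, they save only a constant factor over running multiplicative weights with full sweeps. The proof constructs a game that hides many long computations in the same leaves, in orders that no schedule of calls can serve together.

### Background and Terminology

Games are finite, two-player, and zero-sum, with perfect recall and utilities in $[-1,1]$. A *public state* is a sequence of public observations. Its *width* is the largest number of information states that either player has in it.

A *single-deal game* begins with chance giving each player a private card. The cards may be correlated, and chance may also choose hidden state. From then on, each player observes only public events and their own actions. Chess, Go, Texas hold'em, and Scotland Yard all have this form.

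A *search tree* is a set of public states containing the root, in which every interior state has all its children. A *range* at a leaf assigns a nonnegative weight to each of a player's information states there. The *counterfactual value* of an information state is the sum of its histories' expected utilities, weighted by chance and by the opponent's range.

A *call* names a leaf and two ranges. An *exact network* returns the counterfactual values of all information states at that leaf, under a continuation profile in which each player best-responds from every one of those states. The profile may depend on the ranges. Our lower bound also allows the network to return the profile itself.

A *solver* knows the game down to the leaves and has unlimited computation. It learns about the rest of the game only through calls, which it may choose adaptively and at random. It outputs a policy for player 1 on the interior of the tree. The *loss* of this policy is the game value minus the worst-case utility of its best completion below the leaves. Thus loss is exploitability that no later re-solving can remove.

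We write $\log$ for the base-two logarithm.

### Related Work

For a fixed tree of width $K$, Theorem 1 of [1] bounds the error after $T$ sweeps with an exact network by $O(NK\sqrt{A/T})$. Running multiplicative weights over pure plans is a known alternative [8, 9]. Our upper bound is a routine application of it, included to show that the lower bound is tight. Sampling methods [6, 7] reduce the cost of an iteration, and our lower bound applies to them.

Lower bounds for extensive-form games are known for regret against an adversary [10, 11] and for learning from sampled episodes [12, 13]. They use changing payoffs or noisy observations. Here the game is fixed, and each call returns exact values for a whole public state.

The closest bounds come from convex optimization. Order $1/\varepsilon^2$ calls are needed for a nonsmooth function [14], even when many calls are made in parallel [15]. Averages and maxima of $N$ functions are treated in [16, 17]. Dong et al. [18] give nearly matching bounds for decomposable objectives that are linear in the total dimension of the components. We know of no earlier bound that forces linearly many evaluations per leaf of a public tree.

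The construction borrows several ideas:

- Tests with staggered offsets follow Nemirovski [15].
- Locating a disagreement between two claimed computations comes from refereed games [19, 20].
- Recording a computation where it crosses an edge is the crossing-sequence idea of Hennie [21].
- The correct first move is hidden by Shamir's secret sharing [22].
- The process in Lemma 2 is a controlled diffusion of the kind studied in [23].

## Results

We first outline the construction and its consequences. Formal statements appear in Materials and Methods, and proofs in the Supplementary Text.

### The Dispute Game: Construction Summary

Player 1 must announce a bit. The correct bit is secret-shared among many cards. Each card's share is the last key in a long chain, and the network discloses a key only after many calls that use the preceding key.

Each link of a chain is stored at a vertex of a binary tree. The order in which a chain visits the vertices is a *random walk* on that tree. This choice has two effects.

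First, a random walk visits each vertex only a few times. The players can therefore dispute a chain by descending the tree once, privately stating a few keys at each vertex. A false share is caught at some leaf, and one small public tree serves all the cards.

Second, independent random walks cannot be herded together. Under any schedule, an average call helps only about a $1/N$ fraction of the chains. Each chain needs order $N\log A/\varepsilon^2$ helpful calls, and the bit remains hidden until more than half of the chains are finished.

### Theoretical Results

Theorems 1 and 2 show that the worst-case number of calls in single-deal games is $\Theta(N^2\log A/\varepsilon^2)$, in the parameter range (1) below. Corollary 1 shows that the cost remains nearly quadratic with binary actions when $\varepsilon\ge1/N$.

Corollary 2 describes how far the convergence bound of [1] can be improved in these games. For large enough $A$, the best possible error after $T$ sweeps is
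$$\Theta\big(\min\{1,\sqrt{N\log A/T}\}\big).$$
In particular, a number of sweeps proportional to the size of the tree cannot guarantee vanishing error. This is the budget that a search with a fixed expansion rate has for its final tree.

## Discussion

Under perfect information, $N$ calls and backward induction solve a search tree exactly. The dispute game shows that hidden information can cost another factor of $N$, regardless of the update rule. The obstacle is present with a perfect leaf evaluator, and it cannot be removed by refining the public states. In every public state of our tree, each information state of one player is compatible with each information state of the other.

The result has limitations. It assumes that the network gives no help at interior states. Some such assumption is needed, since an exact policy at the root would make search unnecessary. The hard games use strongly correlated cards and hidden actions, so the result does not show that poker or Scotland Yard is itself this costly. Their width is quasi-polynomial at best, and we leave polynomial width open. For binary actions, a gap of $\log^3N$ remains.

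## Materials and Methods

We describe the components of the dispute game and then state the bounds.

### Parameters

Let $C$ be a sufficiently large absolute constant, and assume
$$N\ge C,\qquad 0<\varepsilon\le \tfrac1{750},\qquad \log A\ge C\log^2N\,\log(N/\varepsilon).\tag{1}$$
The chains use the parameters
$$h=\lfloor\log N\rfloor-3,\quad n=2^h-1,\quad M=200h^2,\quad L=\frac{Mn}2,\quad \Lambda=\frac{nL}{10},\quad r=18h\Lambda .$$
The keys and tests use
$$b=\Big\lfloor\frac{\log A}{3M}\Big\rfloor,\quad m=2^b,\quad \beta=30\varepsilon,\quad k_0=\lfloor(25\beta)^{-2}\rfloor,\quad k=bk_0 .$$
The solver's budget will be $Q=k\Lambda$. Finally, let
$$J=rm^{2Mh},\qquad \sigma=\lceil2k^2\beta^{-2}\ln(200QJk)\rceil,\qquad d=\lceil\sigma/\beta\rceil .$$

We need two consequences, where $c_0>0$ is an absolute constant:
$$Q\ge c_0\frac{N^2\log A}{\varepsilon^2},\qquad\qquad m\ge \frac{400\,Qr^2nM^2}{\beta}.\tag{2}$$
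The first follows from $Q=10bk_0h^2n^2$, together with $b\ge\log A/(1200h^2)$, $k_0\ge(750\varepsilon)^{-2}/2$, and $n\ge N/32$. In the second, the right side is at most $b$ times a fixed polynomial in $N/\varepsilon$. Condition (1) makes $b$ at least any desired constant multiple of $\log(N/\varepsilon)$.

### Routes

The *board* is the complete binary tree with $n$ vertices. A *route* is a sequence $X_1,\dots,X_L$ of vertices in which consecutive vertices are equal or adjacent, and no vertex occurs more than $M$ times.

We call $j$ a *stage*, located at $X_j$. Its *slot* is its rank among the stages located at that vertex, a number in $[M]$.

**Proposition 1.** *There are routes $X^1,\dots,X^r$ such that every sequence of at most $\Lambda$ vertices contains at most $r/2$ of them as subsequences.*

We fix these routes as part of the rules.

### Secrets

Let $\mathbb F$ be the field with $m$ elements, and identify the route indices with distinct nonzero elements of $\mathbb F$. An instance is drawn as follows, with all random choices uniform and independent.

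- Choose a bit $c^*$, and a polynomial $f$ over $\mathbb F$ of degree at most $r/2$ with $f(0)=c^*$.
- For each route $i$, choose *keys* $z^i_1,\dots,z^i_{L-1}\in\mathbb F$. Set $z^i_0=0$ and $z^i_L=f(i)$. The two keys of stage $j$ are those numbered $j-1$ and $j$.
- For each route $i$, stage $j$, and $t\in[k]$, choose a *table* $g^i_{j,t}:[d]\times\mathbb F\to\{0,1\}$.

The secrets are fixed parameters of the game, so a best-responding opponent may use them. They affect only utilities below the leaves.

### Play Within the Search Tree

**Deal.** Chance secretly chooses one of three equally likely modes: *real*, *decoy*, or *audit*. Player 1 receives a uniform pair $(i,u)$, where $i$ is a route index and $u\in[d]$. Player 2 receives a route index. It equals $i$ in real mode and is uniform and independent otherwise.

**Opening.** Player 1 publicly announces a bit $c$ and secretly writes a claim $a_L\in\mathbb F$ for key $L$. A referee, who is part of the environment, announces whether the mode is audit. If it is, play reaches an *audit leaf*. Otherwise, play moves to the root of the board.

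**Descent.** At a vertex $v$, each player in turn considers the stages of their own route located at $v$. They secretly write a claim for every key of those stages that they have not yet claimed, other than keys $0$ and $L$. Player 1 also secretly writes a *witness* $w_j\in\mathbb F$ for each of her stages at $v$. We denote her claims by $a_j$, with $a_0=0$.

The referee then announces *left*, *right*, or *stop*. The first two move play to a child of $v$. The last leads to a *stop leaf* for $v$.

**The referee in decoy mode.** The referee draws a uniform vertex and a uniform slot, independently of everything else, and directs play to stop at that vertex.

**The referee in real mode.** A claimed key is *agreed* if the two claims are equal, and *disputed* otherwise. Key $0$ always counts as claimed and agreed. Key $L$ always counts as claimed and disputed.

The referee maintains an agreed key $\alpha$ and a disputed key $\omega>\alpha$, such that stages $\alpha+1,\dots,\omega$ all lie in the subtree of the current vertex. Initially $(\alpha,\omega)=(0,L)$. After the claims at $v$, it replaces $\omega$ by the first disputed key in $[\alpha,\omega]$. It then replaces $\alpha$ by the last claimed key before the new $\omega$.

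Both keys of every stage at $v$ have now been claimed, which leaves two cases.

- The new interval is a single stage at $v$. The referee announces stop and records that stage's slot.
- The interval contains no stage at $v$. Since routes move along edges, it lies within the subtree of one child. The referee announces that child.

Play therefore stops at a stage whose first key is agreed and whose second key is disputed.

**Size.** For each value of $c$, a board vertex contributes four public states: two moves, an announcement, and a leaf. The tree has $8n+6\le N$ public states in total. A decision has at most $m^{3M}\le A$ actions. Player 2 has at most $J$ information states per public state, and the width is at most $rd\,m^{1+3Mh}=A^{O(\log N)}$.

### Play Below the Leaves

All payoffs below are those of player 2. He may always *pass* and receive $0$. Player 1 has no further moves.

At an audit leaf, he may name a polynomial $f'$ of degree at most $r/2$ with $f'(0)\ne c$. He receives
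$$\beta\big(\mathbf 1[a_L=f'(i)]-\tfrac12\big),$$
where $i$ is player 1's route index.

At a stop leaf, the referee announces the slot. If player 2's route has no stage in that slot at that vertex, he must pass. Otherwise, let $j$ be the stage. He may choose a *test* $t\in[k+1]$. If $t\le k$, he also chooses a set $S\subseteq[d]$ of size $\sigma$.

In decoy mode, every test pays $-\beta/4$. In real mode, test $t\le k$ pays
$$\mathbf 1[a_{j-1}=z^i_{j-1}]\Big(\tfrac12+\beta\big(3-\tfrac tk\big)-\mathbf 1[u\notin S]\,g^i_{j,t}(u,w_j)\Big),\tag{3}$$
and test $k+1$ pays
$$\beta\,\mathbf 1[a_{j-1}=z^i_{j-1}\text{ and }a_j\ne z^i_j].\tag{4}$$
All these payoffs lie in $[-1,1]$.

The network chooses a best response to player 1's range at each of player 2's decisions. It breaks ties in favor of passing, then in favor of the lowest-numbered test, and then by a fixed order. It returns these choices and the resulting counterfactual values. This is an exact network.

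### Bounds on the Number of Network Calls

**Theorem 1.** *Assume (1). For every randomized solver making at most $c_0N^2\log A/\varepsilon^2$ calls, there is a single-deal game with an exact network on which its expected loss exceeds $\varepsilon$. The search tree has at most $N$ public states, at most $A$ actions per decision, and width $A^{O(\log N)}$.*

*The conclusion also holds if the solver is given player 1's card and outputs only the public bit of her first move. Every policy that announces this bit with the solver's probabilities has loss greater than $\varepsilon$.*

**Theorem 2.** *Consider a single-deal game with an exact network, and a search tree with at most $N$ public states and at most $A\ge2$ actions per decision. A deterministic solver achieves loss at most $\sqrt{8N\ln A/T}$ using $T$ calls per leaf. Hence $N\lceil8N\ln A/\varepsilon^2\rceil$ calls suffice for loss $\varepsilon$.*

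**Corollary 1.** *For single-deal games with two actions per decision, large $N$, and $1/N\le\varepsilon\le1/750$, expected loss $\varepsilon$ requires $\Omega\big(N^2/(\varepsilon^2\log^3N)\big)$ calls in the worst case.*

**Corollary 2.** *There is an absolute constant $C'$ such that, if $N\ge C'$ and $\log A\ge C'\log^2N\log(NT)$, the optimal worst-case expected loss in single-deal games with $NT$ calls is $\Theta(\min\{1,\sqrt{N\log A/T}\})$.*

Theorem 1 also covers a solver that grows its own tree with at most $Q$ expansions. Let the network return zeros at the interior states of our tree, and insert $Q+1$ forced moves below each leaf. Along these moves the network answers as it does at the leaf, so expansions reveal nothing further.

# Supplementary Text

## Proofs of Theorems

The lower bound has three parts. We construct the routes, show that announcing the wrong bit is costly, and show that $Q$ calls leave the correct bit hidden.

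We use McDiarmid's inequality in the following form. If $Y$ is a function of independent variables, and changing variable $u$ changes $Y$ by at most $\Delta_u$, then each of the events $Y-\mathbb EY\ge\delta$ and $Y-\mathbb EY\le-\delta$ has probability at most $\exp(-2\delta^2/\sum_u\Delta_u^2)$. Hoeffding's inequality is the special case of a sum.

### Routes That Cannot Be Scheduled Together

Let $P$ be the transition matrix on the board that moves to each neighbor with probability $1/3$ and otherwise stays in place. It is symmetric. Let $X_1,X_2,\dots$ be this chain, started at a uniform vertex.

**Lemma 1.** *The sequence $X_1,\dots,X_L$ is a route with probability at least $3/4$.*

*Proof.* Fix a vertex $v$. Let $R$ be the return time to $v$ when starting from $v$. Let $H\ge0$ be the hitting time of $v$ from a uniform start. Reversing paths gives $\Pr(H=t)=\Pr(R>t)/n$. Summing over $t$, first without and then with a factor $t$, yields
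$$\mathbb ER=n,\qquad \mathbb ER^2=n+2n\,\mathbb EH.$$

From $v$, the chain moves to a given neighbor with probability $1/3$. The expected time to reach $v$ from that neighbor is therefore at most $3n$. This holds for every edge, and the board has diameter $2(h-1)$. Hence $\mathbb EH\le6n(h-1)$ and $\mathbb ER^2\le12n^2h$.

If $v$ occurs more than $M$ times, then $M$ independent return times sum to at most $L=Mn/2$. For $\lambda>0$ we have $\mathbb Ee^{-\lambda R}\le\exp(-\lambda n+6\lambda^2n^2h)$. Markov's inequality with $\lambda=1/(24nh)$ bounds the probability by $e^{-M/(96h)}\le e^{-2h}$. A union bound over vertices gives $2^he^{-2h}\le1/4$. ∎

**Lemma 2.** *Fix vertices $v_1,\dots,v_\Lambda$. The longest prefix of $X_1,X_2,\dots$ that is a subsequence of $v_1,\dots,v_\Lambda$ has expected length at most $2\Lambda/n$.*

*Proof.* Greedy matching finds the longest prefix. Let $p_t$ be the distribution of the first unmatched vertex of the chain after reading $v_1,\dots,v_t$. The probability of a match at step $t$ is $q_t=p_{t-1}(v_t)$, so the expected length is $\sum_tq_t$.

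After a match at $v_t$, the next vertex has law $P(v_t,\cdot)$. Write $e_v$ for the unit vector at $v$, and let $F_t=\sum_{s\le t}q_se_{v_s}$. Then
$$p_t=\tfrac1n\mathbf 1-(I-P)F_t.$$
The matrix $I-P$ is positive semidefinite, so $E_t=F_t^{\top}(I-P)F_t$ is nonnegative, with $E_0=0$. Moreover,
$$E_t-E_{t-1}=2q_t\big(\tfrac1n-q_t\big)+q_t^2\big(1-P(v_t,v_t)\big)\le\tfrac2nq_t-q_t^2 .$$
Summing gives $\sum_tq_t^2\le\frac2n\sum_tq_t$. By Cauchy–Schwarz,
$$\Big(\sum_tq_t\Big)^2\le\Lambda\sum_tq_t^2\le\frac{2\Lambda}n\sum_tq_t,$$
which proves the claim. ∎

*Proof of Proposition 1.* Draw $r$ independent walks of length $L$, each conditioned on being a route. Fix a sequence of $\Lambda$ vertices. By Lemmas 1 and 2 and Markov's inequality, it contains a given route with probability at most
$$\frac43\cdot\frac{2\Lambda}{nL}<\frac13 .$$
By Hoeffding's inequality, it contains more than $r/2$ routes with probability at most $e^{-r/18}=e^{-h\Lambda}$. There are $n^\Lambda<e^{h\Lambda}$ sequences, so some choice of routes works for all of them. Shorter sequences can be padded. ∎

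### The Cost of the Wrong Bit

**Lemma 3.** *With probability at least $0.99$ over the secrets, the game has value $0$.*

*Proof.* Player 2 guarantees $0$ by passing. We construct a policy that guarantees $0$ for player 1.

Fix $i,j,u$, and divide the $k$ tables of that stage into $b$ groups of size $k_0$. Run a knockout tournament among the $2^b$ witnesses in a fixed bracket. In round $e$, the witness $w$ with more ones among the entries $g^i_{j,t}(u,w)$ of group $e$ advances. Ties go to the left. Call the champion $w^i_j(u)$.

Given the first $e$ groups, all later entries remain independent and uniform. Which round-$e$ match produces the champion is therefore independent of those groups. So the champion's entries in group $e$ are distributed as the better of two independent uniform strings.

Their expected sum is $k_0/2+\mathbb E|Z|/4$, where $Z$ is a sum of $2k_0$ independent signs. Hölder's inequality gives
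$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{2k_0/3}.$$
By symmetry within each group, for every $t$,
$$\mathbb E\,g^i_{j,t}(u,w^i_j(u))\ge\frac12+\frac1{5\sqrt{k_0}}\ge\frac12+5\beta .$$

These variables are independent across $u$. By Hoeffding's inequality,
$$\frac1d\sum_ug^i_{j,t}(u,w^i_j(u))\ge\frac12+4\beta\qquad\text{for all }i,j,t,\tag{5}$$
except with probability $rLk\,e^{-2\beta^2d}$. This is at most $0.01$, because $r\le J$, $L\le Q$, and $d\ge\sigma$.

Assume (5). Let player 1 announce $c^*$, claim the true keys of her route, and use the witnesses $w^i_j(u)$. We check each mode.

- In decoy mode, player 2 receives at most $0$.
- In audit mode, $i$ is uniform given his information. Any legal $f'$ differs from $f$, so the two agree on at most $r/2$ indices. His expected payoff is at most $0$.
- In real mode, test $k+1$ pays $0$. Nothing he observes depends on $u$. By (3) and (5), every other test has expected payoff at most $\frac12+3\beta-(\frac12+4\beta-\sigma/d)\le0$. ∎

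**Lemma 4.** *For every choice of secrets, player 2 has a policy that earns at least $\frac\beta{12}\Pr(c\ne c^*)$ against every policy of player 1.*

*Proof.* Player 2 claims the true keys of his route. If $c=c^*$, he passes. Otherwise, he names $f$ at the audit leaf and chooses test $k+1$ whenever it is available.

Condition on player 1's card and opening, with $c\ne c^*$. The three modes remain equally likely. Decoy mode pays at least $-\beta/4$.

If $a_L=f(i)$, audit mode pays $\beta/2$ and real mode pays at least $0$.

If $a_L\ne f(i)$, audit mode pays $-\beta/2$. In real mode, player 1's claim is then true for every agreed key and false for every disputed key. Play stops at a stage with an agreed first key and a disputed second key, so (4) pays $\beta$.

In both cases the average over modes is at least $\frac13(\frac\beta2-\frac\beta4)=\frac\beta{12}$. ∎

### What a Call Reveals

We compare the exact network with a *simulated network* that discloses secrets in a controlled order. For each route $i$, list its secret items as
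$$g^i_{1,1},\dots,g^i_{1,k},z^i_1,\quad g^i_{2,1},\dots,g^i_{2,k},z^i_2,\quad\dots,\quad g^i_{L,1},\dots,g^i_{L,k},z^i_L .$$
The $k+1$ items in block $j$ are located at $X^i_j$. Test $t$ of stage $j$ is *open* once item $t$ of that block has been disclosed. The key $z^i_0$ is known from the start.

On a call at a stop leaf for $v$, the simulated network examines the first undisclosed item of each route. It discloses that item if it is located at $v$. It then answers as the exact network would if player 2 could only pass or choose an open test. At audit leaves, whose payoffs involve no secrets, it answers exactly.

Every simulated answer is a function of the call and the items disclosed so far. The *transcript* consists of the solver's input, its random choices, and the disclosed items.

**Lemma 5.** *At every point of a simulated run with at most $Q$ calls, the following are independent and uniform given the transcript: the bit $c^*$, the undisclosed tables, and the undisclosed keys $z^i_j$ with $j<L$.*

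*Proof.* Record the vertex of each call at a stop leaf. Thin this sequence by keeping every $(k+1)$-th occurrence of each vertex. At most $Q/(k+1)\le\Lambda$ entries remain.

Suppose $z^i_L$ has been disclosed. The blocks of route $i$ were disclosed during disjoint successive time intervals. Interval $j$ contains $k+1$ consecutive occurrences of $X^i_j$, so one of them was kept. Hence $X^i$ is a subsequence of the thinned sequence. By Proposition 1, at most $r/2$ values of $f$ are ever disclosed.

Any $r/2$ values of $f$ at distinct nonzero points are jointly uniform and independent of $c^*$, by polynomial interpolation. All other items are independent by construction. The transcript determines which item is disclosed next, so the claim follows by induction on disclosures. ∎

The next lemma explains the set $S$ in (3). Without it, a solver could concentrate a range on a few values of $u$ and make a late test the best response by luck.

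**Lemma 6.** *Let $\rho$ be a probability distribution on $[d]\times\mathbb F$, let $g$ be a uniform table, and define*
$$Y(g)=\min_{|S|=\sigma}\ \sum_{u\notin S}\sum_w\rho(u,w)\,g(u,w).$$
*Then $\mathbb EY\le1/2$ and $\Pr(|Y-\mathbb EY|>\delta)\le2e^{-2\delta^2\sigma}$.*

*Proof.* Put $\rho_u=\sum_w\rho(u,w)$ and $\gamma_u=\sum_w\rho(u,w)g(u,w)$. The variables $\gamma_u\in[0,\rho_u]$ are independent. We have $Y\le\sum_u\gamma_u$, and this sum has mean $1/2$.

Changing $\gamma_u$ changes $Y$ by at most $\rho_u$. It also changes $Y$ by at most $1/\sigma$. To see this, take an optimal set $S$ for either of the two vectors. If $u\notin S$, exchange $u$ for a member $u'\in S$ with $\gamma_{u'}\le1/\sigma$. The set now contains $u$, so its cost is the same for both vectors, and that cost has risen by at most $1/\sigma$.

Thus $\sum_u\Delta_u^2\le\sum_u\rho_u/\sigma=1/\sigma$, and McDiarmid's inequality applies. ∎

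**Lemma 7.** *For any solver making at most $Q$ calls, the exact and simulated runs coincide with probability at least $0.98$.*

*Proof.* Use the same secrets and solver randomness in both runs. It suffices to bound the probability that some call in the simulated run would be answered differently by the exact network.

Condition on the transcript before a call at a stop leaf for $v$. This fixes player 1's range $x$. Consider an information state $\tau$ of player 2 with route $i$, and a slot corresponding to a stage $j$ of that route.

For each information state of player 1 at this leaf, the chance weight of reaching $\tau$ and this slot is
$$0\ \text{ or }\ \frac1{3rd}\quad\text{in real mode},\qquad\qquad\frac1{3r^2dnM}\quad\text{in decoy mode}.$$
The two networks make the same choice whenever the exact choice is to pass or to use an open test. There are three cases, according to what was disclosed before the call.

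*Case 1: all $k$ tables of stage $j$ were disclosed.* Then $z^i_j$ was either disclosed earlier or is disclosed by this call. Every test is open, and the choices agree.

*Case 2: $z^i_{j-1}$ was undisclosed.* Let $x(a)$ be the total range weight of player 1's information states with route $i$ and $a_{j-1}=a$. Every test has counterfactual value at most
$$\frac{x(z^i_{j-1})}{3rd}-\frac{\beta\|x\|_1}{12r^2dnM}.$$
The exact network therefore passes unless $x(z^i_{j-1})>\beta\|x\|_1/(4rnM)$.

At most $4rnM/\beta$ field elements have this much weight, and $z^i_{j-1}$ is uniform by Lemma 5. The event depends on $\tau$ only through $i$. There are at most $rM$ pairs $(i,j)$ located at $v$. By (2), the probability of any disagreement of this kind in this call is at most
$$\frac{4r^2nM^2}{\beta m}\le\frac1{100Q}.$$

*Case 3: the first undisclosed item of route $i$ was a table $g^i_{j,t}$.* This call opens test $t$. We show that no later test is better.

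Take player 1's information states with $a_{j-1}=z^i_{j-1}$. Weight each by $x$ times its real-mode chance weight for $\tau$ and this slot. If the total weight is zero, passing is optimal. Otherwise, normalize the weights and let $\rho$ be the resulting distribution of $(u,w_j)$.

The transcript determines $\rho$, and the tables $g^i_{j,t},\dots,g^i_{j,k}$ are uniform given the transcript. The variables $Y_s=Y(g^i_{j,s})$, for $t\le s\le k$, therefore have a common mean $\mu\le1/2$. By Lemma 6 and the choice of $\sigma$,
$$|Y_s-\mu|\le\frac\beta{2k}\qquad(t\le s\le k),\tag{6}$$
except with probability at most $2k\exp(-\beta^2\sigma/(2k^2))\le1/(100QJ)$.

All tests have the same cost in decoy mode, so we compare their normalized real-mode payoffs. With its best set $S$, test $s\le k$ earns
$$V_s=\tfrac12+\beta(3-s/k)-Y_s .$$
Under (6), for $t<s\le k$,
$$V_t-V_s\ge\frac{\beta(s-t)}k-\frac\beta k\ge0 .$$
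Also $V_t\ge2\beta-\beta/(2k)\ge\beta$, while test $k+1$ earns at most $\beta$. By the tie-breaking rule, the exact network passes or chooses a test numbered at most $t$. All such tests are open.

Case 3 applies to at most one slot for each of the at most $J$ information states $\tau$. It therefore contributes probability at most $1/(100Q)$ per call.

Summing Cases 2 and 3 over $Q$ calls gives $0.02$. ∎

### The Lower Bound

*Proof of Theorem 1.* By (2), the solver makes at most $Q$ calls. Draw a uniform card for player 1, independently of the secrets. If the solver outputs a bit, give it this card and let $c$ be its output. If it outputs a policy, sample $c$ from that policy at this card.

In the simulated run, Lemma 5 gives $\Pr(c\ne c^*)=1/2$. By Lemma 7, this probability is at least $0.48$ in the exact run. By Lemma 3, with probability at least $0.47$ the bit is wrong and the game has value $0$.

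Hence there is a fixed choice of secrets for which the game has value $0$ and $\Pr(c\ne c^*)\ge0.47$. The policy of Lemma 4 then earns at least
$$0.47\cdot\frac\beta{12}=1.175\,\varepsilon$$
in expectation, however player 1 makes her other decisions. This proves both statements. ∎

### The Matching Upper Bound

*Proof of Theorem 2.* Fix a player and a card, dealt with probability $p$. A *plan* specifies that player's action at each interior public state where they act. The card, the plan, and the public state determine the player's earlier actions, and hence their information state. Every pure policy for this card is therefore equivalent within the tree to one of at most $A^N$ plans.

Run one copy of multiplicative weights over plans for each player and card. In iteration $t$, compute the ranges of the current mixtures and call the network once at each leaf. Terminal leaves are evaluated directly. The gain of a plan is the sum of the counterfactual values of the leaf information states consistent with it and its card. This is $p$ times a conditional expected utility, so it lies in $[-p,p]$.

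With $D$ experts and gains in an interval of length $G$, multiplicative weights has regret at most $G\sqrt{(T/2)\ln D}$ [8, Theorem 2.2]. Summing over cards, each player's regret is at most $\sqrt{2TN\ln A}$.

Complete the policies of iteration $t$ with the network's continuation profiles, and call the result $\pi^t$. A player's expected gain, summed over cards, equals their utility under $\pi^t$. Since the continuations are best responses at every leaf information state, any deviation in the full game earns at most the gain of its restriction to the tree. The same regret bound therefore holds in the full game.

Adding the two players' bounds shows that player 1's average policy guarantees the game value minus $\sqrt{8N\ln A/T}$. Its restriction to the tree is determined by the mixtures over plans, and the solver outputs this restriction. ∎

### Binary Actions and Fixed Budgets

*Proof of Corollary 1.* Let $\lambda=\lceil2C\log^3N\rceil$. Apply Theorem 1 with $N'=\lfloor N/\lambda\rfloor$ public states and $A=2^\lambda$. Condition (1) holds for large $N$, because $\varepsilon\ge1/N$.

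Have the players write their secret choices one bit at a time. Pad with forced moves so that the number of moves does not depend on the card. Each public state of the search tree is replaced by at most $\lambda$ states, and the leaves and their values are unchanged. The new tree has at most $N$ states and requires
$$\Omega(N'^2\lambda/\varepsilon^2)=\Omega\big(N^2/(\varepsilon^2\log^3N)\big)$$
calls. ∎

*Proof of Corollary 2.* The upper bound follows from Theorem 2 and the fact that loss is at most $2$. For the lower bound, apply Theorem 1 with
$$\varepsilon=\min\Big\{\tfrac1{750},\sqrt{c_0N\log A/T}\Big\}.$$
Then $NT\le c_0N^2\log A/\varepsilon^2$. Since $\log(N/\varepsilon)=O(\log(NT))$, condition (1) holds when $C'$ is large enough. ∎
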